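# OPTIMAL ESTIMATION OF SEVERAL LINEAR FUNCTIONALS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** We study the estimation of $Nx$, where $N$ is linear with values in a $d$-dimensional real normed space $Z$, $x$ lies in a convex set, and linear information on $x$ is known to within $\epsilon>0$. The minimum error is assumed finite. For $d=1$ it is known that an optimal algorithm needs only one continuous linear functional of the data.

We show that if the unit ball of $Z$ is a polytope, then some optimal algorithm is a piecewise affine function of $k$ such functionals, where $k$ depends on $Z$ alone. For no other norm does a bounded number of functionals always suffice.

For arbitrary norms, $d\ge2$ and $0<\delta<1/2$, the number of functionals needed in the worst case to come within a factor $1+\delta$ of the minimum error is $(\Theta(1/\delta))^{(d^2-1)/2}$. For a fixed factor $C$ and $d\to\infty$, it is $e^{\Theta(d^2)}$ if $1<C<2$ and $e^{\Theta(d)}$ if $C>2$.

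## Section 1. Introduction

Let $X$ be a real linear space, and let $N$ map $X$ into a real normed space $Z$ of finite dimension $d$. For instance, $Nx$ may be the gradient of a function $x$ at a point, or a complex Fourier coefficient of $x$. We know that $x$ belongs to a set $K$, and we observe $Ix$, an element of a normed space $Y$, with an error of at most $\epsilon$. The possible pairs of unknown and data form the set
$$\Gamma=\{(x,y): x\in K,\ y\in Y,\ \|Ix-y\|\le\epsilon\}.$$
An estimator is any mapping $A:Y\to Z$. Its error and the minimum error are
$$E(A)=\sup_{(x,y)\in\Gamma}\|Nx-Ay\|,\qquad E=\inf_A E(A),\tag{1.1}$$
and $A$ is optimal if $E(A)=E$.

Micchelli [9, Theorem 2.1], extending a theorem of Smolyak [12], proved that for $d=1$ some continuous linear functional is optimal. He assumed that $N$ and $I$ are linear, $K$ is convex and balanced, $\epsilon>0$, and some continuous linear estimator has finite error. For convex sets which are not balanced, affine estimators take the place of linear ones; see Sukharev [13] and Magaril-Il'yaev and Osipenko [7].

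For $d>1$ the conclusion persists in special cases. These include the maximum norm [9, Remark 2.1] and ellipsoids in Hilbert spaces (Melkman and Micchelli [8]). Packel [11] obtains it by enlarging the range. In general it fails, and the known bounds for linear or affine estimators lose a projection constant, which can be of order $\sqrt d$; see Creutzig and Wojtaszczyk [3] and Foucart [4, Proposition 13]. Taking the center of the set of possible values of $Nx$ is always optimal, but this rule may depend on all of $y$.

Micchelli's theorem says, in particular, that the data can be reduced linearly to one number without any loss. It is this property which we extend. We say that $A$ has *rank at most $k$* if
$$Ay=\Phi(L_1y,\dots,L_ky),\qquad L_j\in Y^*,\quad \Phi:\mathbb R^k\to Z,\tag{1.2}$$
where $Y^*$ is the norm dual of $Y$ and $\Phi$ is arbitrary.

Two earlier constructions are closest to ours. The polyhedral estimates of Juditsky and Nemirovski [6] have the form (1.2) and are nearly optimal for certain problems with random noise. Foucart [5] builds exactly optimal estimators for certain nonlinear real-valued functionals out of suprema and infima of affine functions.

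We will prove that for every polyhedral norm there is an exactly optimal estimator whose rank is bounded independently of $X,Y,N,I,K$ and $\epsilon$. Micchelli's theorem is contained in the case $d=1$. For arbitrary norms we find matching upper and lower bounds on the worst-case rank needed to achieve $E(A)\le CE$. Its order of growth in $d$ changes abruptly at $C=2$; the value $C=2$ itself is left open.

## Section 2. Optimal Estimators of Finite Rank

By a *problem with range $Z$* we mean a choice of $X,Y,N,I,K,\epsilon$ satisfying the following conditions.

(2.1) $N$ and $I$ are linear, $K$ is nonempty and convex, and $\epsilon>0$.

(2.2) $E<\infty$.

For $C\ge1$, let $\sigma(Z,C)$ be the least $k$ such that every problem with range $Z$ has an estimator of rank at most $k$ with $E(A)\le CE$. It is infinite if there is no such $k$. We put
$$\sigma(d,C)=\sup\{\sigma(Z,C):\dim Z=d\}.$$

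The unit balls of $Z$ and $Z^*$ are denoted by $B$ and $B^*$. For a seminorm $p$ and a nonempty bounded set $T\subset Z$, let
$$r_p(T)=\min_{c\in Z}\ \sup_{z\in T}p(z-c).$$
We write $r(T)$ when $p$ is the norm. If $T_y=\{Nx:(x,y)\in\Gamma\}$, then $E$ is the supremum of $r(T_y)$ over the nonempty sets $T_y$.

A *circuit* $\xi$ is a minimal linearly dependent set $\{\theta_0,\dots,\theta_m\}\subset B^*\setminus\{0\}$ whose dependence has positive coefficients:
$$\sum\alpha_i\theta_i=0,\qquad \alpha_i>0,\qquad\sum\alpha_i=1.$$
Thus $1\le m\le d$. We associate with it
$$\xi(T)=\sum_i\alpha_i\sup_T\theta_i,\qquad p_\xi(z)=\max_i|\theta_i(z)|.$$

Let $\Theta\subset B^*\setminus\{0\}$ be finite and symmetric. The circuits in $\Theta$ correspond to the vertices of the polytope of probability vectors on $\Theta$ with barycenter zero. Hence Farkas' lemma takes the following form.

(2.3) The system $\theta(c)\ge b_\theta$, $\theta\in\Theta$, has a solution $c\in Z$ if and only if $\sum\alpha_ib_{\theta_i}\le0$ for every circuit in $\Theta$.

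Choosing $b_\theta=\sup_T\theta-r$, we obtain the familiar dual formula
$$r_p(T)=\max_{\xi\subset\Theta}\xi(T),\qquad\text{where } p=\max_{\theta\in\Theta}\theta.\tag{2.4}$$
In particular, $\xi(T)\le r_{p_\xi}(T)$ for every circuit.

### Existence of an optimal estimator of finite rank

**Theorem 2.1.** *Suppose that $B$ is a polytope with $2f$ facets, and that (2.1) and (2.2) hold. Then there is an optimal estimator of the form (1.2), where $\Phi$ is continuous and piecewise affine with finitely many pieces, and*
$$k\le f+2d\binom f{d+1}.$$

The proof rests on a form of Fenchel duality. For $m=1$ the argument below is the usual separation argument on $K\times K$, cf. [5].

**Lemma 2.1.** *Assume (2.1) and (2.2). For every circuit there are continuous affine functions $\ell_0,\dots,\ell_m$ on $Y$ such that*
$$\sum_i\ell_i\equiv E,\qquad \alpha_i\theta_i(Nx)\le\ell_i(y)\quad\text{for all }(x,y)\in\Gamma\text{ and all } i.$$

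*Proof.* Consider the convex subset of $Y^m\times\mathbb R$
$$G=\Big\{(y_1-y_0,\dots,y_m-y_0,t):\ (x_i,y_i)\in\Gamma,\ \ t\le\sum_{i=0}^m\alpha_i\theta_i(Nx_i)\Big\}.$$
Take all $x_i$ equal and $y_0=Ix_0$. This shows that $G$ contains every $(v,t)$ with $\max\|v_i\|\le\epsilon$ and $t\le0$, so $G$ has interior points.

If $(0,t)\in G$, then the $y_i$ have a common value $y$. For every estimator $A$ we then have
$$t\le\sum\alpha_i\theta_i(Nx_i-Ay)\le E(A).$$
Thus $t\le E$, and $(0,E)$ is not an interior point of $G$.

By the separation theorem there are $L_1,\dots,L_m\in Y^*$ and $s\in\mathbb R$, not all zero, such that
$$st-\sum_{i=1}^m L_iv_i\le sE,\qquad (v,t)\in G.$$
Letting $t\to-\infty$ gives $s\ge0$. If $s=0$, then $\sum L_iv_i\ge0$ for all $v$ near the origin, so every $L_i$ vanishes. We may therefore take $s=1$.

With $L_0=-\sum_{i\ge1}L_i$ we obtain
$$\sum_{i=0}^m\big(\alpha_i\theta_i(Nx_i)-L_iy_i\big)\le E$$
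for every choice of the pairs $(x_i,y_i)\in\Gamma$. The suprema $a_i$ of the individual terms are therefore finite, and their sum is at most $E$. Increase $a_0$ until the sum equals $E$, and put $\ell_i=L_i+a_i$. ∎

*Proof of Theorem 2.1.* Let $\Theta$ be the set of the $2f$ vertices of $B^*$, and apply Lemma 2.1 to every circuit in $\Theta$. For $\theta\in\Theta$, let $u_\theta(y)$ be the minimum of $\ell_i(y)/\alpha_i$ over all these circuits and all indices $i$ with $\theta_i=\theta$. At least the circuit $\{\theta,-\theta\}$ takes part. Then
$$\theta(Nx)\le u_\theta(y)\quad\text{on }\Gamma,$$
and for every circuit and every $y\in Y$,
$$\sum_i\alpha_i\big(u_{\theta_i}(y)-E\big)\le0.$$
By (2.3), the polyhedron
$$\{c\in Z:\ \theta(c)\ge u_\theta(y)-E\ \text{ for all }\theta\in\Theta\}\tag{2.5}$$
is nonempty. Let $Ay$ be its point nearest to the origin in a fixed Euclidean norm. On $\Gamma$ we have $\theta(Nx-Ay)\le E$ for all $\theta\in\Theta$, so $A$ is optimal.

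Since $\ell_0=E-\sum_{i\ge1}\ell_i$, each circuit contributes only $m$ linear functionals. The set (2.5) remains nonempty when the values of all these functionals are treated as independent variables. This defines $\Phi$ on all of $\mathbb R^k$.

The nearest point of $\{c:\theta(c)\ge b_\theta\}$ is characterized by the Kuhn–Tucker conditions, which are linear once the active constraints are prescribed. Its graph, as a function of the feasible vectors $b$, is thus a finite union of closed convex polyhedra. Hence it is a continuous piecewise affine function of $b$, and $\Phi$ is continuous and piecewise affine as well.

It remains to count. There are $f$ circuits with $m=1$. Choose one representative of each pair $\pm\theta$. A circuit with $m\ge2$ is determined, up to a common sign, by a minimal dependent set of representatives. Delete one element of this set, extend the rest to a basis of $Z^*$ by further representatives, and restore the element. The resulting set of $d+1$ representatives contains no other minimal dependent set. So there are at most $2\binom f{d+1}$ circuits with $m\ge2$, and each contributes at most $d$ functionals. ∎

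**Remark 2.1.** If $f=d$, and in particular if $d=1$, then $u_\theta+u_{-\theta}=2E$. The set (2.5) is then a single point, and $A$ is affine. If $K$ is also balanced, the continuous linear estimator $\frac12(Ay-A(-y))$ is optimal. This gives Micchelli's theorem.

**Remark 2.2.** Lemma 2.1 and Theorem 2.1 also hold for $\epsilon=0$ if $\dim Y<\infty$. Let $V$ be the span of $IK-IK$, and regard $G$ as a subset of $V^m\times\mathbb R$. Choosing $y_0$ in the relative interior of $IK$ shows that $G$ projects onto a neighborhood of zero in $V^m$. Finite dimensional separation then gives the $L_i$ as before, and we extend them to $Y$.

### Arbitrary norms

**Theorem 2.2.** *(i) There are absolute constants $a,b>0$ such that for all $d\ge2$ and $0<\delta<1/2$,*
$$\Big(\frac a\delta\Big)^{(d^2-1)/2}\le\sigma(d,1+\delta)\le\Big(\frac b\delta\Big)^{(d^2-1)/2}.$$
*The upper bound is achieved with $\Phi$ continuous and piecewise affine.*

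*(ii) For fixed $C$ and $d\to\infty$,*
$$\log\sigma(d,C)\asymp\begin{cases}d^2,&1<C<2,\\ d,&C>2,\end{cases}$$
*with constants depending only on $C$.*

*Proof.* The lower bounds are proved in Examples 2.1–2.3 below. For the upper bounds we use a theorem of Naszódi, Nazarov and Ryabogin [10].

**Theorem A.** *There is an absolute constant $c_0\ge1$ with the following property. If $D\subset\mathbb R^d$ is a convex body with center of mass at the origin and $0<\eta<1/2$, then there is a polytope $P$ with at most $c_0^d\eta^{-(d-1)/2}$ vertices such that $(1-\eta)D\subset P\subset D$.*

Apply this to $B^*$ and replace $P$ by the convex hull of $P\cup(-P)$. We obtain a norm $p$ whose unit ball has $2f$ facets, where
$$(1-\eta)\|z\|\le p(z)\le\|z\|,\qquad f\le c_0^d\eta^{-(d-1)/2}.\tag{2.6}$$

Take $\eta=\delta/(1+\delta)\ge\delta/2$. The estimator which Theorem 2.1 provides for the norm $p$ has error at most $(1+\delta)E$ in the original norm. Since $d(d+1)\le2(d^2-1)$, its rank is at most
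$$2f^{d+1}\le(4c_0^4/\delta)^{(d^2-1)/2}.$$
This proves the upper bound in (i), and hence in (ii) for $1<C<2$.

For $C>2$ the known scalar theory suffices. Take $\eta=\min(1/3,\,1-2/C)$ and apply Lemma 2.1 only to the $f$ circuits $\{\theta,-\theta\}$ which define $p$. Then $f$ functionals of the data confine each $\theta(Nx)$ to an interval of length $2E$. Any point satisfying these restrictions lies within $2E/(1-\eta)\le CE$ of $Nx$. Thus $\sigma(d,C)\le c_0^d\eta^{-(d-1)/2}$. ∎

### A lower bound for the rank

Let $\Theta\subset B^*\setminus\{0\}$ be a symmetric set, possibly infinite, such that $\|z\|=\sup_{\theta\in\Theta}\theta(z)$. Unless otherwise stated, $\Theta$ is the unit sphere of $Z^*$. We call the seminorms $p_\xi$ of circuits $\xi\subset\Theta$ *elementary*. Each is the maximum of at most $d+1$ functions $|\theta|$.

We consider the problem in which a vector is measured many times, with each error bounded in a different elementary seminorm. An estimator of low rank can give appreciable weight to only a few of these measurements. The weights come from an Auerbach basis, as in the standard change of density arguments for subspaces of $L_1$.

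**Lemma 2.2.** *Let $0<\gamma<1$, and let $T$ consist of finitely many random points of $B$, with $r(T)\ge\rho$ always. Suppose that*
$$\Pr\{r_p(T)>\gamma\}\le q\quad\text{for every elementary }p.$$
*If $k=\sigma(Z,C)$ is finite, then*
$$\gamma+(1-\gamma)kq\ge\rho/C.\tag{2.7}$$

*Proof.* Fix $\eta>0$ and a finite symmetric set $\Theta'\subset\Theta$ with $\|z\|\le(1+\eta)\max_{\Theta'}\theta(z)$. Let $\mathcal P$ be the set of seminorms of the circuits in $\Theta'$. Define
$$Y=\prod_{p\in\mathcal P}Z/\ker p,\qquad\|y\|=\max_pp(y_p).$$
The diagonal map $J:Z\to Y$ is injective. Take $X=Y$, $K=J(\gamma^{-1}B)$ and $\epsilon=1$. Let $I$ be the identity, and let $N$ be a linear left inverse of $J$.

Every nonempty $T_y$ satisfies $r_p(T_y)\le1$ for all $p\in\mathcal P$. Hence $\xi(T_y)\le1$ for all circuits in $\Theta'$, and (2.4) gives $E\le1+\eta$. There is therefore an estimator $A=\Phi\circ L$, with $L:Y\to\mathbb R^k$ linear, such that $E(A)\le C(1+\eta)$.

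Auerbach's lemma, applied to $Y/\ker L$, gives at most $k$ pairs $v_j\in Y$, $w_j\in Y^*$, all of norm one, such that
$$Ly=\sum_jw_j(y)Lv_j,\qquad y\in Y.$$
Write $w_j(y)=\sum_pw_{j,p}(y_p)$, so that $\sum_p\|w_{j,p}\|=1$. The weights $\nu_p=\sum_j\|w_{j,p}\|$ have sum at most $k$. Thus the set
$$\mathcal B=\{p\in\mathcal P:r_p(T)>\gamma\}$$
has expected weight at most $kq$. Fix a realization of $T$ for which its weight is at most $kq$.

For $p\notin\mathcal B$, choose $c_p$ with $p(z-c_p)\le\gamma$ for all $z\in T$. For $p\in\mathcal B$, put $c_p=0$. Let $y^0=(c_p)\in Y$.

For $z\in T$, let $g(z)\in Y$ have components $(1-\gamma)z$ on $\mathcal B$ and zero elsewhere. Then
$$\|Jz-y^0-g(z)\|\le\gamma.$$
The vector $g'(z)=\sum_jw_j(g(z))v_j$ satisfies $Lg'(z)=Lg(z)$, and
$$\|g'(z)\|\le(1-\gamma)\sum_{p\in\mathcal B}\nu_p\le(1-\gamma)kq.$$

Let $\beta$ denote the left side of (2.7), and put $y(z)=y^0+g(z)-g'(z)$. We have shown that
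$$Ly(z)=Ly^0,\qquad\|Jz-y(z)\|\le\beta.$$
Since $\beta\ge\gamma$, the pairs $(Jz/\beta,\,y(z)/\beta)$, $z\in T$, belong to $\Gamma$. The estimator $A$ returns the same value for all of them, so $E(A)\ge r(T)/\beta\ge\rho/\beta$. Letting $\eta\to0$ proves (2.7). ∎

We will use the case $\rho=1$, $\gamma=1-2\delta$, $C=1+\delta$, where $0<\delta<1/2$. Since $1/(1+\delta)\ge1-\delta$, it gives
$$\sigma(Z,1+\delta)\ge\frac1{2q}.\tag{2.8}$$

### Characterization of the rank for a given norm

Let $\tau(Z,C)$ be the least number of circuits such that $r(T)\le C\max_\xi\xi(T)$ for all nonempty bounded $T$, the maximum being taken over these circuits. This quantity involves only the geometry of $Z$.

**Theorem 2.3.** *Let $\dim Z=d$.*

*(i) $\sigma(Z,1)<\infty$ if and only if $B$ is a polytope.*

*(ii) $\sigma(Z,1)\le d$ if and only if $Z$ is isometric to $\ell_\infty^d$.*

*(iii) If $1\le C<C'$, then*
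$$\sigma(Z,C)\le d\,\tau(Z,C),\qquad \tau(Z,C')\le c\,d^3\sigma(Z,C),$$
*where $c$ depends only on $C$ and $C'$.*

*Proof.* Sufficiency in (i) and (ii) follows from Theorem 2.1.

(i) Suppose that $B$ is not a polytope. Smooth points are dense in the unit sphere, so their norming functionals form an infinite set. Given $M$, choose smooth unit vectors $z_1,\dots,z_M$ whose norming functionals are distinct up to sign. By compactness, the sets $\{\theta\in B^*:|\theta(z_j)|\ge\gamma\}$ are pairwise disjoint for some $\gamma<1$.

Let $T=\{\pm z_j\}$ with $j$ uniformly distributed. Then $r(T)=1$ and $r_p(T)=p(z_j)$, so we may take $q=(d+1)/M$. By (2.7), $\sigma(Z,1)\ge M/(d+1)$, and $M$ is arbitrary.

(ii) Suppose that $\sigma(Z,1)\le d$. By (i), the set $\Theta$ of extreme points of $B^*$ is finite. Choose a basis $\theta_1,\dots,\theta_d$ in $\Theta$, and put $\Theta_0=\{\pm\theta_j\}$. Let $\alpha$ be the least coefficient occurring in a circuit in $\Theta$. For $0<t<1$, put $b_\theta=1+\alpha t$ on $\Theta_0$ and $b_\theta=1-t$ elsewhere, and define
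$$p_1=\max_{\theta\in\Theta_0}\theta,\qquad p_2=\max_{\theta\in\Theta}\theta/b_\theta.$$
Choose $z_j$ in the relative interior of the facet $\theta_j=1$ of $B$. Take $t$ so small that $p_2(z_j)<1$ for all $j$.

Let $X=Y=Z\times Z$ with norm $\max(p_1(y_1),p_2(y_2))$, and let $Jz=(z,z)$. Take $K=JZ$, $N(y_1,y_2)=y_1$, $\epsilon=1$, and let $I$ be the identity. For a circuit contained in $\Theta_0$, the first measurement gives $\xi(T_y)\le1$. For every other circuit in $\Theta$, the second gives $\xi(T_y)\le1+\alpha t-\alpha t=1$. Hence $E\le1$ by (2.4).

Let $\Phi\circ L$ be an optimal estimator of rank at most $d$. Its error is finite, so $LJ$ is injective. We may thus assume that $L$ maps $Y$ into $Z$ and that $LJ$ is the identity. If $\|e\|\le1$, both pairs $\pm(-JLe,\ e-JLe)$ belong to $\Gamma$, and $L$ annihilates their data. It follows that $\|Le\|\le1$.

The functional $\theta_jL$ therefore attains its maximum over the unit ball of $Y$ at $(z_j,z_j)$. Since $p_2(z_j)<1$, it does not depend on the second component. This holds for every $j$, so $L(y_1,y_2)=y_1$. Consequently $\|z\|\le p_1(z)\le\|z\|$, and $Z$ is isometric to $\ell^d_\infty$.

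(iii) Apply Lemma 2.1 to a family of $\tau(Z,C)$ circuits as in the definition. Let $Q(y)$ be the set of $z$ satisfying all the inequalities $\alpha_i\theta_i(z)\le\ell_i(y)$. It contains $T_y$, and each of its nonempty bounded subsets has radius at most $CE$. So $Q(y)$, if nonempty, is bounded with radius at most $CE$. Choosing a center of $Q(y)$ proves the first inequality.

For the second, let $k=\sigma(Z,C)<\infty$, $2\eta=1/C-1/C'$ and $\gamma=1/C-\eta$. Among the $(d+1)$-tuples in $B$ of radius one, choose a maximal family $\mathcal T$ which is $\eta$-separated in the maximum norm. Comparison of volumes gives $|\mathcal T|\le(1+2/\eta)^{d(d+1)}$.

Apply Lemma 2.2 to the uniform distribution on any nonempty subfamily. It gives an elementary $p$ with $r_p(T)>\gamma$ for a fraction at least $\eta/k$ of that subfamily. Remove these tuples and repeat. At most $1+(k/\eta)\log|\mathcal T|$ seminorms exhaust $\mathcal T$. By (2.4), each $r_{p_\xi}$ is the maximum of the values of at most $d+3$ circuits, namely $\pm\xi$ and the pairs $\{\pm\theta_i\}$.

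By Helly's theorem, a compact set $T$ of radius one contains a $(d+1)$-tuple of radius one. After translation, this tuple lies within $\eta$ of a member of $\mathcal T$. Hence one of the selected circuits satisfies $\xi(T)\ge\gamma-\eta=1/C'$. Scaling and passing to closures completes the proof. ∎

**Remark 2.3.** In the problems constructed above, $K$ is balanced, $Y$ is finite dimensional and $I$ is the identity. All our lower bounds therefore hold under the hypotheses of [9]. In particular, if $Z$ is not isometric to $\ell_\infty^d$, then some such problem has no optimal linear estimator.

### Examples

We use the following bound [1, Lemma 2.2]. For a unit vector $u\in\mathbb R^d$ and $0\le\gamma<1$, the cap $\{z:(z,u)\ge\gamma\}$ of the Euclidean unit sphere has normalized measure at most $e^{-d\gamma^2/2}$.

**Example 2.1.** Let $Z=\ell_2^d$. Take $T=\{\pm z\}$ with $z$ uniform on the sphere, and $\gamma=1/(2C)$. Lemma 2.2 applies with $\rho=1$ and $q=2(d+1)e^{-d\gamma^2/2}$, and gives
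$$\sigma(\ell_2^d,C)\ge\frac{e^{d/(8C^2)}}{4C(d+1)}.$$
This proves the lower bound in Theorem 2.2(ii) for $C>2$.

For fixed $d\ge2$, the Euclidean norm also attains the exponent in Theorem 2.2(i). Let $T$ consist of independent points $z_0,\dots,z_d$, uniformly distributed on caps about the vertices of an inscribed regular simplex. Choose the caps so small that always $0\in\operatorname{conv}T$ and $(z_i,z_j)\le-1/(2d)$ for $i\ne j$. Then $r(T)=1$.

Let $t=8d\delta\le1/(2d)$, and suppose that $p(z_i)\le1-2t$ for some $i$. Then
$$p(z_i+tz_i)\le1-t,\qquad\|z_j+tz_i\|^2\le1-\frac t{2d}\quad(j\ne i).$$
Using the center $-tz_i$, we get $r_p(T)\le1-t/(4d)=1-2\delta$.

Thus, for elementary $p$, the event $r_p(T)>1-2\delta$ forces every $z_i$ into one of at most $2(d+1)$ fixed caps of radius $2\sqrt t$. Its probability is $O(\delta^{(d+1)(d-1)/2})$. From (2.8) and the upper bound already proved,
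$$\sigma(\ell_2^d,1+\delta)\asymp\delta^{-(d^2-1)/2}\qquad(\delta\to0),$$
with constants depending on $d$.

**Example 2.2.** We now prove the lower bound in Theorem 2.2(i), whose constant does not depend on $d$. Let $n=d+1\ge3$ and $Z=\{z\in\mathbb R^n:\sum_jz(j)=0\}$. Define
$$[z,z']=\frac1n\sum_jz(j)z'(j),\qquad|z|^2=[z,z],\qquad\|z\|^2=\|z\|_\infty^2+\tfrac18|z|^2.$$
Let $g_i\in Z$ have $i$-th coordinate $1$ and all other coordinates $-1/d$. Then $|g_i|^2=1/d$, and the orthogonal complement of $g_i$ in $Z$ is $H_i=\{w\in Z:w(i)=0\}$.

Choose $w_1,\dots,w_n$ independently, with $w_i$ uniform in $\{w\in H_i:\|w\|_\infty\le1/8\}$. Put $z_i=s_ig_i+w_i$, where $s_i>0$ is determined by $s_i^2+|z_i|^2/8=1$. Then
$$\tfrac78\le s_i=z_i(i)\le1,\qquad|z_i(j)|\le\tfrac58\quad(j\ne i),$$
so $\|z_i\|=1$. Let $T=\{z_1,\dots,z_n\}$. For every $c\in Z$,
$$\|z_i-c\|^2\ge1-2s_ic(i)+c(i)^2-\tfrac14[z_i,c]+\tfrac18|c|^2,\tag{2.9}$$
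with equality if $\|c\|_\infty\le1/8$.

Write $\mu=n^{-1}\sum_j|c(j)|$, so that $|[z_i,c]|\le\mu$. Since the coordinates of $c$ sum to zero, some $i$ has $c(i)\le-\mu/2$. For this $i$ the right side of (2.9) is at least $1$. Hence $r(T)=1$.

Let $p$ be elementary. Put
$$D_i=1-p(z_i)^2\in[0,1],\qquad D=\frac1n\sum_iD_i,\qquad c(i)=\frac{D-D_i}8.$$
Then $c\in Z$, $\|c\|_\infty\le1/8$ and $\mu\le D/4$. Estimating the terms of (2.9) in order gives
$$\|z_i-c\|^2\le1+\Big(\frac{D_i}4-\frac{7D}{32}\Big)+\frac{D_i+D}{64}+\frac D{16}+\frac D{256}\le1+D_i-\frac D8.$$
By convexity,
$$p(z_i-c/2)^2\le\tfrac12p(z_i)^2+\tfrac12\|z_i-c\|^2\le1-\frac D{16}.$$
Therefore
$$r_p(T)>1-2\delta\quad\text{implies}\quad D<64\delta.\tag{2.10}$$

We next estimate the distribution of $D_i$. Unit vectors $z,z'$ of $Z$ satisfy
$$\|(z+z')/2\|^2\le1-|z-z'|^2/32.$$
So for $\theta\in B^*$ and $0<t\le1$, the unit vectors with $\theta(z)\ge\sqrt{1-t}$ form a set of ordinary Euclidean diameter at most $\sqrt{32nt}$. Its orthogonal projection on $H_i$ has $(d-1)$-dimensional volume at most
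$$\Big(\frac{2\pi e\cdot32nt}{d-1}\Big)^{(d-1)/2}\le(192\pi e\,t)^{(d-1)/2}.$$
The projection of $z_i$ is $w_i$. By Vaaler's theorem [14], every central section of a cube of side one has volume at least one, so the range of $w_i$ has volume at least $4^{-(d-1)}$. With $c_1=3072\pi e$ we obtain
$$\Pr\{D_i\le t\}\le2n(c_1t)^{(d-1)/2}.$$
This bound is trivially true for $t>1$ as well.

If $D<64\delta$, the positive integers $j_i=\lfloor D_i/(64\delta)\rfloor+1$ satisfy $D_i\le64\delta j_i$ and $\sum j_i\le2n$. There are at most $4^n$ such sequences, and each has $\prod j_i\le2^n$. The $D_i$ are independent, so (2.10) yields
$$\Pr\{r_p(T)>1-2\delta\}\le(8n)^n(128c_1\delta)^{n(d-1)/2}\le(c_2\delta)^{(d^2-1)/2}.$$
Here $c_2=24^2\cdot128c_1$, and we used $8n\le24^{d-1}$. By (2.8), the lower bound in Theorem 2.2(i) holds with $a=1/(2c_2)$.

This example also shows that, for fixed $d\ge2$, the order $f^{d+1}$ in Theorem 2.1 cannot be improved. Approximate the present norm by $p$ as in (2.6), with $\eta=\delta/(1+\delta)$. The unit ball of $p$ has $O(\delta^{-(d-1)/2})$ facets, while
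$$\sigma((Z,p),1)\ge\sigma(Z,1+\delta)\ge(a/\delta)^{(d^2-1)/2}.$$

**Example 2.3.** It remains to prove the lower bound in Theorem 2.2(ii) for $1<C<2$. Choose $\eta>0$ so small that
$$(1-5\sqrt\eta)/C>\tfrac12+2\eta.\tag{2.11}$$
Let $d$ be large, and put $n=\lfloor d/2\rfloor\ge1/\eta$ and $m=d-n+1$.

Take a maximal set of Euclidean unit vectors in $\mathbb R^m$ whose pairwise inner products have absolute value at most $\eta$. By the cap bound, it has at least $\frac12e^{\eta^2m/2}$ elements. From it choose disjoint sets $W_1,\dots,W_n$, each of size
$$M=\lfloor e^{\eta^2m/2}/(2n)\rfloor.$$
For large $d$ we have $M\ge d+1$.

Let $Z$ be the $d$-dimensional space of pairs $(x,v)\in\mathbb R^n\times\mathbb R^m$ with $\sum x(i)=0$. Let $\Theta$ consist of the functionals $\pm\theta_w$, where
$$\theta_w(x,v)=x(i)+w\cdot v,\qquad w\in W_i,$$
together with the functionals $\frac12u\cdot v$ for all Euclidean unit vectors $u$. The supremum over $\Theta$ defines a norm on $Z$.

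Choose $w_i\in W_i$ uniformly and independently, and let $T$ consist of the unit vectors $z_i=(0,w_i)$. Let $(x,v)$ be a center of $T$. Since $r(T)\le1$, we have $\|v-w_1\|_2\le2$, and so $\|v\|_2\le3$. Applying $\theta_{w_i}$ to $z_i-(x,v)$ gives
$$r(T)\ge1-x(i)-w_i\cdot v.$$
The mean $\bar w$ of the $w_i$ satisfies $\|\bar w\|_2^2\le1/n+\eta\le2\eta$. Averaging over $i$, we find
$$r(T)\ge1-3\sqrt{2\eta}\ge1-5\sqrt\eta.$$

Let $p$ be elementary, and let $S$ be the set of indices $i$ for which $\theta_{w_i}$ or $-\theta_{w_i}$ belongs to its circuit. Suppose that $|S|\le n/2$. Then there is a vector $x$ with sum zero which equals $\frac12$ on $S$ and has its other coordinates in $[-\frac12,0]$. We use $(x,0)$ as a center.

If $\theta_w$ or $-\theta_w$ belongs to the circuit, with $w\in W_i$, then
$$\theta_w(z_j-(x,0))=w\cdot w_j-x(i).$$
When $w=w_j$ we have $j=i\in S$, and this value is $\frac12$. Otherwise its absolute value is at most $\frac12+\eta$. The remaining functionals of $\Theta$ have absolute value at most $\frac12$ at $z_j-(x,0)$. Hence $r_p(T)\le\frac12+\eta$.

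The events $i\in S$ are independent, and each has probability at most $(d+1)/M$. Lemma 2.2 therefore applies with
$$\rho=1-5\sqrt\eta,\qquad\gamma=\tfrac12+\eta,\qquad q=2^n\Big(\frac{d+1}M\Big)^{n/2}.$$
From (2.7) and (2.11) we get $\sigma(Z,C)\ge\eta/q$, so
$$\log\sigma(Z,C)\ge(1+o(1))\frac{\eta^2d^2}{16}.$$
This completes the proof of Theorem 2.2.

**Remark 2.4.** We have not determined the order of $\log\sigma(d,2)$. It is at least of order $d$, by Example 2.1. It is at most of order $d\log d$: in the upper bound for $C>2$, take $\eta=1/(d+1)$ and choose a center for the norm $p$, using Bohnenblust's inequality $r_p(T)\le\frac d{d+1}\operatorname{diam}_pT$ from [2].
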